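\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{microtype,booktabs,amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\risk}{\operatorname{risk}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\Rad}{\mathfrak{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
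\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Minimax Risk of Prediction-Powered Optimization:\\ Error Bars for Means Determine the Rate for Every Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many labeled and unlabeled samples are needed to minimize an arbitrary bounded loss with the help of predictions. What is known about the predictor is described by a convex set of distributions on a finite data space. We characterize the minimax excess risk, up to logarithmic factors in the risk and the sample size, by a modulus built from the error bars of prediction-powered mean estimators. The loss need not be convex or smooth, and uniform convergence may fail. The overhead is logarithmic in the sample size and in the bit length of a data point, and a polylogarithmic dependence on the bit length is necessary. Two consequences follow, each up to polylogarithmic factors. Minimizing a convex risk, in any geometry, is no harder than estimating its gradient at one fixed point. A data collection scheme with larger Fisher information is at least as good for every loss in finite samples. The results concern sample complexity: the learner we construct is not computationally efficient.
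\end{abstract}

\medskip
\noindent\textbf{Keywords:} Prediction-Powered Inference, Semi-supervised Learning, Minimax Risk, Stochastic Optimization, Strong Data Processing

\section{Introduction}
\label{sec:intro}

Many learning tasks come with a few trusted labels and a large supply of machine-generated ones. A radiologist annotates some scans and a network annotates the rest. Human raters judge some responses and a language model judges the others. In each case the practical question is how many trusted labels must be bought.

For estimating a mean, the answer is well understood. Prediction-Powered Inference (PPI) \citep{ppi} subtracts a prediction from each label and adds back the average prediction on unlabeled data. The variance of the resulting estimator measures what the predictions are worth.

\citet{ao2026} asked whether this gain carries over from estimation to optimization. Their method, PPI-SVRG, places the PPI correction inside SVRG \citep{svrg}. For smooth, strongly convex losses their bound converges to a floor set by the conditional variance of the gradient at the optimum. That analysis treats one algorithm on the empirical loss, and it takes the ideal control variate as given. It leaves open what population risk the best learner can reach, and what happens for other losses.

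The difficulty is that PPI describes a statistic chosen in advance, while a learner chooses among many statistics after seeing the data. A union bound over the parameters can lose a factor of the dimension. Uniform convergence can fail altogether on problems that are easy to learn \citep{ssss}. To our knowledge, no near-tight formula for the minimax risk of a general loss was known even in the supervised case.

We show that the error bars for fixed means nevertheless determine the answer. Call a prior on distributions \emph{concentrated} if every expectation fluctuates under it no more than its PPI estimators do. The \emph{PPI modulus} is the largest expected regret of optimizing the mean of such a prior. Our contributions are:

\begin{enumerate}[leftmargin=*, itemsep=2pt, topsep=2pt]
\item \textbf{Characterization.} For every bounded loss and every convex set of distributions, the minimax excess risk and the PPI modulus bound each other up to logarithmic factors (Theorem~\ref{thm:main}). This covers all labeled and unlabeled sample sizes, and includes distribution-free supervised learning.

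\item \textbf{From estimation to optimization.} For convex risks, the conditional variance at the optimum controls the population excess risk, with no smoothness assumption (Corollary~\ref{cor:variance}). Any estimator of a single gradient yields a learner with nearly the same error (Corollary~\ref{cor:estimation}). For arbitrary losses, a comparison of Fisher informations yields a comparison of finite-sample risks (Corollary~\ref{cor:fisher}).

\item \textbf{Explicit rates and limits.} We compute the value of a predictor with error rate $p$ for convex learning in any geometry (Proposition~\ref{prop:geometry}). We also show that the characterization needs a convex set of distributions, and that its overhead cannot be made constant (Proposition~\ref{prop:limits}).
\end{enumerate}

Where does the dimension go? In our proofs it enters only as the initial value of a potential that halves in every epoch, much as the optimality gap contracts in SVRG. Each epoch costs one batch of data and one copy of the modulus. The dimension therefore affects only the number of epochs, through its logarithm.

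\begin{table}[t]
\centering
\caption{Comparison of guarantees. Here $\Theta$ is the parameter set and $\delta$ is an additive tolerance. The last two rows concern convex sets of distributions.}
\small
\begin{tabular}{@{}llll@{}}
\toprule
Approach & Problem & Quantity bounded & Gap to lower bound\\
\midrule
Efficient PPI & Fixed estimand & Variance & None, asymptotically\\
PPI-SVRG & Smooth convex loss & Empirical loss & No lower bound\\
Two-point moduli & Any loss & Population risk & $\log|\Theta|$\\
\textbf{PPI modulus} & Any loss & Population risk & $\log\log|\Theta|+\log(1/\delta)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\label{sec:related}

\textbf{Prediction-Powered Inference and Optimization.}
PPI and its tuned version \citep{ppi,ppipp} estimate a fixed parameter, and \citet{leekim} study its statistical optimality. Prediction-powered gradient methods are analyzed by \citet{shoham}, \citet{ao2026} and \citet{sfyraki}. These are upper bounds for particular algorithms. Lower bounds are available in specific settings, such as nonparametric regression with predictions \citep{su} and binary classification with a known or sampled marginal \citep{benedek,dughmi}.

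\textbf{General Characterizations of Minimax Risk.}
\citet{ssss} characterize learnability of a general loss by the existence of a stable learner, with a polynomial loss in the rate. \citet{bendavid} rule out a combinatorial dimension of finite character on infinite domains. Over convex models, a two-point modulus determines the risk of estimating one linear functional \citep{donoho,juditsky}. For general decisions, two-point quantities leave a gap in the sample size of $\log|\Theta|$, or of the logarithm of a fractional covering number \citep{foster,chen}. This gap is typically as large as the dimension. Our modulus replaces two points by a concentrated prior, and the gap $\log|\Theta|$ by its logarithm. \citet{xu} and \citet{hafez} bound excess risk through mutual information, and \citet{elder} uses subgaussian posteriors in adaptive data analysis.

\textbf{Connection Between PPI and Data Processing.}
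Our concentration condition is a strong data processing inequality \citep{ahlswede}, and Lemma~\ref{lem:bars} is an instance of entropic Brascamp--Lieb duality \citep{carlen}. Lemma~\ref{lem:split} uses the envelope form of the information bottleneck \citep{witsenhausen,anantharam}, in the spirit of the measure decompositions of \citet{eldan}. The averaging step in our upper bound is the chain-rule argument of \citet{yang} and of the pinning lemma \citep{montanari,raghavendra}. Repeated posterior steps that halve a potential also appear in a proof of the spread lemma \citep{mossel}. The new ingredients here are the modulus and the two recursions that tie it to the minimax risk.

\section{Problem Formulation}
\label{sec:formulation}

A data point $Z=(X,Y)$ lies in $\cZ=\mathcal X\times\mathcal Y$, and a pre-trained model supplies a prediction $F(X)$. Given a loss $\ell_\theta(Z)$ with $\theta\in\Theta$ and a distribution $P$, write
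\[
Pf=\E_{Z\sim P}f(Z),\qquad L_P(\theta)=P\ell_\theta,\qquad L^\star(P)=\min_{\theta\in\Theta}L_P(\theta).
\]
We fix a minimizer $\theta_P$ for each $P$. The unknown distribution belongs to a known set $\cP$, the \emph{model}.

\begin{assumption}[Bounded Loss and Convex Model]
\label{as:main}
The set $\cZ$ is finite. The losses $\{\ell_\theta:\theta\in\Theta\}$ form a nonempty closed subset of $[-1,1]^{\cZ}$. The model $\cP$ is nonempty, closed and convex.
\end{assumption}

Closedness of the loss class only ensures that minimizers exist. Our bounds depend on $\cZ$ through at most $\log\log|\cZ|$, so $X$ can be an image or a document.

Knowledge about the predictor enters through $\cP$. Each of the following conditions defines a convex model, and they can be imposed together:
\begin{itemize}[itemsep=0pt, topsep=2pt]
\item accuracy, $P(Y\ne F(X))\le p$;
\item calibration, $|\E_P[(Y-F(X))w(X)]|\le\epsilon$ for all $w$ in a given family;
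\item small residual gradients, $\E_P\|\nabla\ell_\theta(X,Y)-\nabla\ell_\theta(X,F(X))\|^2\le\sigma^2$ for all $\theta$;
\item a known marginal of $X$, which corresponds to unlimited unlabeled data;
\item convexity, or $\gamma$-strong convexity, of $L_P$.
\end{itemize}
Imposing no condition gives distribution-free learning.

A \emph{design} consists of $J$ data sources and positive integer budgets $\bn=(n_1,\dots,n_J)$. Source $j$ is a Markov kernel $T_j$ from $\cZ$ to a finite set, and it provides $n_j$ observations $O_{j,1},\dots,O_{j,n_j}$ with law $T_jP$. All observations are independent. The first source provides trusted labels, so $T_1$ is the identity. The design $k\bn$ has the same sources and $k$ times the budgets.

The main example is the \emph{semi-supervised design} $(n,N)$, with $n$ labeled points and $N$ unlabeled points. Its second kernel deletes $Y$. Other kernels describe noisy annotators, or labeling with a probability that depends on $F(X)$. When $J=1$ we write $n$ for the design.

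A learner $\mathcal A$ maps the observations, possibly at random, to some $\hat\theta\in\Theta$. Our object is the minimax excess risk
\[
\cR(\bn)=\inf_{\mathcal A}\sup_{P\in\cP}\risk(\mathcal A,P),\qquad \risk(\mathcal A,P)=\E L_P(\hat\theta)-L^\star(P).
\]

\section{Algorithms}
\label{sec:algorithms}

\subsection{The Connection Between PPI and Data Processing}

A \emph{prior} is a finitely supported probability measure $\pi$ on $\cP$, and $\bar\pi=\E_{P\sim\pi}P$ is its mean. The Kullback--Leibler divergence between the data drawn from two distributions $A$ and $C$ is
\[
\cD_{\bn}(A\|C)=\sum_{j=1}^J n_j\KL(T_jA\,\|\,T_jC).
\]

\begin{definition}[Concentrated Prior and PPI Modulus]
\label{def:modulus}
A prior $\pi$ is \emph{$\bn$-concentrated} if
\begin{equation}
\label{eq:conc}
\cD_{\bn}(\bar\nu\|\bar\pi)\le\KL(\nu\|\pi)\qquad\text{for every prior }\nu\ll\pi.
\end{equation}
The \emph{PPI modulus} is
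\[
\cC(\bn)=\sup_{\pi\ \bn\text{-concentrated}}\gap(\pi),\qquad
\gap(\pi)=\E_{P\sim\pi}\big[L_P(\theta_{\bar\pi})-L^\star(P)\big]=L^\star(\bar\pi)-\E_\pi L^\star(P).
\]
\end{definition}

Condition \eqref{eq:conc} is a statement about PPI. For functions $f(X,Y)$ and $g(X)$, the PPI estimator of $Pf$ with control variate $g$ is
\[
\hat t_{f,g}=\frac1n\sum_{i=1}^n\big(f(X_i,Y_i)-g(X_i)\big)+\frac1{n+N}\sum_{i=1}^{n+N}g(X_i).
\]
In a general design, an \emph{additive statistic} has the form $t=\sum_j\sum_{i\le n_j}u_j(O_{j,i})$. In the semi-supervised design these are exactly the estimators $\hat t_{f,g}$.

\begin{lemma}[Concentration and Error Bars]
\label{lem:bars}
A prior $\pi$ with mean $Q$ is $\bn$-concentrated if and only if every additive statistic $t$ satisfies
\begin{equation}
\label{eq:mgf}
\E_{P\sim\pi}\exp(\E_Pt)\le\E_Q\exp(t).
\end{equation}
In the semi-supervised design, this implies that every $f$ satisfies
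\begin{equation}
\label{eq:var}
\var_{P\sim\pi}(Pf)\le v_Q(f):=\frac{\E_Q\var_Q(f\mid X)}{n}+\frac{\var_Q(\E_Q[f\mid X])}{n+N}.
\end{equation}
\end{lemma}

Under a concentrated prior, then, each $Pf$ obeys every Chernoff bound that a PPI estimator of it obeys under $Q$. The modulus also has a dual form that contains no prior.

\begin{proposition}[Dual Form]
\label{prop:dual}
For $Q\in\cP$, let $\Psi_Q$ be the set of finite sums
\[
\psi(P)=\sum_iw_i\Big(\frac{\exp(\E_Pt_i)}{\E_Q\exp(t_i)}-1\Big),
\]
where $w_i\ge0$ and each $t_i$ is an additive statistic. Under Assumption~\ref{as:main},
\[
\cC(\bn)=\sup_{Q\in\cP}\ \inf_{\psi\in\Psi_Q}\ \max_{P\in\cP}\big\{L_P(\theta_Q)-L^\star(P)-\psi(P)\big\}.
\]
\end{proposition}

Both statements are proved in Appendix~\ref{app:dual}.

\paragraph{Intuition: Why is the modulus easier to evaluate than the risk?}
It involves no data-dependent choice. For an upper bound, we fix one distribution $Q$ with minimizer $\theta_Q$, and find statistics whose means must move whenever $\theta_Q$ stops being a good solution. These statistics may depend on $Q$ in any way. In particular they may use the ideal control variate $\E_Q[f\mid X]$, which no learner knows. For a lower bound, we exhibit one prior that satisfies \eqref{eq:conc}, a condition on single observations.

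\subsection{A Learner That Imputes and Then Optimizes}

For a prior $\pi$, let $\mathcal A_\pi$ be the following learner. It computes the posterior mean $\hat P=\E_\pi[P\mid\text{data}]$ and returns $\theta_{\hat P}$. On data of probability zero it uses $\hat P=\bar\pi$. The distribution $\hat P$ is a set of weighted soft labels, so the last step is ordinary training with nonnegative weights.

Algorithm~\ref{alg:main} selects the prior by multiplicative weights \citep{freund}. Its loop uses only the model and the loss. The data enter in the final step.

\begin{algorithm}[tb]
\caption{Minimax Imputation}
\label{alg:main}
\begin{algorithmic}
\REQUIRE Model $\cP$, loss $\ell$, data from a design with $m$ observations in total, tolerance $\zeta>0$
\ENSURE Parameter $\hat\theta$
\STATE Choose a finite $\zeta/(2m+4)$-net $\cP_0\subseteq\cP$ in the $\ell_1$ norm
\STATE Set $K=\lceil8\zeta^{-2}\log(1+|\cP_0|)\rceil$ and let $\pi_1$ be uniform on $\cP_0$
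\FOR{$k=1$ to $K-1$}
\STATE Set $\pi_{k+1}(P)\propto\pi_k(P)\exp\big(\tfrac{\zeta}{2}\risk(\mathcal A_{\pi_k},P)\big)$ for $P\in\cP_0$
\ENDFOR
\STATE Draw $k$ uniformly from $\{1,\dots,K\}$
\STATE Impute $\hat P=\E_{\pi_k}[P\mid\text{data}]$ and return $\hat\theta=\theta_{\hat P}$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Minimax Risk for Arbitrary Losses}

The size of the problem enters through
\begin{equation}
\label{eq:B}
B(\bn)=\min\Big\{\log|\Theta|,\ \sup_\pi\E_{P\sim\pi}\cD_{\bn}(P\|\bar\pi)\Big\},
\end{equation}
where the supremum is over all priors. The expectation equals the sum of mutual informations $\sum_jn_jI(P;O_{j,1})$. Hence $B(n,N)\le(n+N)\log|\cZ|$ even when $\Theta$ is infinite. If the marginal of $X$ is known, then $B(n,N)\le n\log|\mathcal Y|$.

\begin{theorem}[Characterization of the Minimax Risk]
\label{thm:main}
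Under Assumption~\ref{as:main}, for every design $\bn$ with $J$ sources and all integers $r\ge2$ and $S\ge1$,
\begin{align}
\cR(JrS\,\bn)&\le S\,\cC(\bn)+\sqrt{2B(\bn)\,r^{-S}},\label{eq:upper}\\
\cC(r\,\bn)&\le S\,\cR(\bn)+\sqrt{2B(\bn)\,r^{-S}}.\label{eq:lower}
\end{align}
Algorithm~\ref{alg:main}, run on the design $JrS\,\bn$, attains \eqref{eq:upper} up to an additive $\zeta$.
\end{theorem}

In the applications we take $r=2$, fix a tolerance $\delta\in(0,1)$, and set
\begin{equation}
\label{eq:S}
S=\big\lceil\log_2\big(2+4B(\bn)/\delta^2\big)\big\rceil.
\end{equation}
The additive term is then at most $\delta$ for both $\bn$ and $2\bn$. For the semi-supervised design the theorem becomes
\[
\underbrace{\cR(4Sn,4SN)\le S\,\cC(n,N)+\delta}_{\text{the modulus is attainable}},
\qquad
\underbrace{\cR(n,N)\ge\frac{\cC(2n,2N)-\delta}{S}}_{\text{no learner does much better}}.
\]
If data points have $b$ bits and $\delta$ is a fixed negative power of $n+N$, then $S=O(\log(n+N)+\log b)$. Since $\delta$ can be this small, the theorem captures fast rates as well as slow ones.

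\begin{remark}[Extreme Cases]
With one source and no constraint on $P$, Theorem~\ref{thm:main} characterizes the distribution-free rate of every bounded loss. With a known marginal, $S$ does not depend on $\mathcal X$ at all. If in addition $F(X)=Y$ throughout $\cP$, the model is a single point and $\cR=\cC=0$.
\end{remark}

\begin{remark}[Trading Samples for Risk]
The factor on the risk can be held constant. For any fixed $S$, every $r\ge(2B(\bn)/\delta^2)^{1/S}$ makes the additive term at most $\delta$.
\end{remark}

\textit{Proof sketch.}
For \eqref{eq:upper}, fix a prior. We keep a snapshot $Q_s$ that the learner can compute, and a target $V_s$ that also uses side information, starting from $V_0=P$. In each epoch we split the conditional law of the target into concentrated pieces, and replace the target by the mean of its piece. This costs at most $\cC(\bn)$ in risk. The identity of the piece carries at most $\E\cD_{\bn}(V_s\|Q_s)$ nats, so one fresh batch shrinks this divergence by a factor $r$. After $S$ epochs the target and the snapshot nearly agree.

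For \eqref{eq:lower}, start from an $r\bn$-concentrated prior. Repeatedly draw data and replace the distribution by its posterior mean. Each step raises the optimal value by a Bayes risk, which is at most $\cR(\bn)$. Concentration forces the divergence from the prior mean to shrink by a factor $r$ in each step. The full proof is in Appendix~\ref{app:main}.

\subsection{Minimax Risk under Convexity}

When the risk is convex, the gradient at $\theta_Q$ certifies that $\theta_Q$ is optimal. The modulus is therefore controlled by a single vector-valued mean.

\begin{assumption}[Convex Risk]
\label{as:convex}
The set $\Theta\subset\R^d$ is compact and convex, with Euclidean diameter $D$. Each $\ell_\theta(z)$ is differentiable in $\theta$. For some $\gamma\ge0$, the risk $L_P$ is $\gamma$-strongly convex for every $P\in\cP$.
\end{assumption}

The case $\gamma=0$ is plain convexity. The individual losses need not be convex. For a vector-valued $f$, let $v_P(f)$ be the sum of the variances \eqref{eq:var} over its coordinates.

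\begin{corollary}[Conditional Variance at the Optimum]
\label{cor:variance}
Under Assumptions~\ref{as:main} and~\ref{as:convex}, let $v_\star=\sup_{P\in\cP}v_P(\nabla\ell_{\theta_P})$. Then
\[
\cR(4Sn,4SN)\le S\min\Big\{D\sqrt{v_\star},\ \frac{v_\star}{2\gamma}\Big\}+\delta,
\]
where the second entry is omitted if $\gamma=0$.
\end{corollary}

The labeled part of $v_P(\nabla\ell_{\theta_P})$ is $\E\var(\nabla\ell_{\theta_P}\mid X,F)/n$. Its numerator is the quantity that sets the error floor of \citet{ao2026}. Here it is divided by $n$ and bounds the population risk, with no smoothness constant and no knowledge of the ideal control variate. In exchange, we take its worst case over the model and give up computational efficiency.

The next result uses both halves of Theorem~\ref{thm:main}. Define the seminorm $\|v\|_\Theta=\sup_{\theta,\theta'\in\Theta}\langle v,\theta-\theta'\rangle$ and the error of estimating one gradient,
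\[
\mathcal E(\bn)=\sup_{\theta\in\Theta}\ \inf_{\hat v}\ \sup_{P\in\cP}\E\,\|\hat v-\nabla L_P(\theta)\|_\Theta.
\]
The estimator $\hat v$ is told $\theta$ in advance. It may be biased or nonlinear.

\begin{corollary}[Optimization Reduces to Estimation]
\label{cor:estimation}
Under Assumptions~\ref{as:main} and~\ref{as:convex}, suppose that $\|\nabla\ell_\theta(z)\|_\Theta\le1$ for all $\theta$ and $z$. Then
\[
\cR(4JS\,\bn)\le S^2\,\mathcal E(\bn)+(S+1)\delta.
\]
\end{corollary}

Any method that improves the worst-case estimation of a fixed gradient over $\cP$ thus improves optimization, whatever the shape of $\Theta$.

\subsection{Comparison of Designs}

Designs for PPI are usually compared by asymptotic variance, whose efficient value is the inverse Fisher information. For $A,C\in\cP$, the Fisher information of the family $P_t=C+t(A-C)$ at $t\in(0,1)$ is
\[
\mathcal I_{\bn}(A,C,t)=\sum_jn_j\sum_o\frac{\big(T_jA(o)-T_jC(o)\big)^2}{T_jP_t(o)},
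\]
with the convention $0/0=0$.

\begin{corollary}[Fisher Information Orders All Learning Problems]
\label{cor:fisher}
Let $\bn$ and $\bn'$ be designs, possibly with different sources, and let $J$ and $S$ be those of $\bn$. Suppose that $\mathcal I_{\bn}(A,C,t)\ge\mathcal I_{\bn'}(A,C,t)$ for all $A,C\in\cP$ and $t\in(0,1)$. Then, under Assumption~\ref{as:main},
\[
\cR(4JS\,\bn)\le S^2\,\cR(\bn')+(S+1)\delta.
\]
\end{corollary}

The hypothesis concerns only one-parameter families and does not mention the loss. All three corollaries are proved in Appendix~\ref{app:cor}.

\begin{remark}[What Is a Noisy Label Worth?]
Let $Y$ be binary, with $P(Y=1\mid X)\in[c,1-c]$ throughout $\cP$ for some $c>0$. Suppose a source reveals $X$ and a copy of $Y$ flipped independently with probability $\tau<1/2$. Fisher information is the sum of a part from $X$ and a part from the label given $X$. Flipping preserves the first part and multiplies the second by at least $a=4c(1-c)(1-2\tau)^2$. So $\lceil n/a\rceil$ noisy labels and one trusted label are worth $n$ trusted labels for every loss, up to the factors in Corollary~\ref{cor:fisher}.
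\end{remark}

\section{Examples}
\label{sec:examples}

We first compute an explicit rate and then test the limits of Theorem~\ref{thm:main}. The proofs are in Appendix~\ref{app:examples}.

\subsection{Accurate Predictors in Any Geometry}

Let $\Theta\subset\R^d$ be compact and convex. Let $\mathcal G\subset\R^d$ be compact and symmetric, with $\|g\|_\Theta\le1$ on $\mathcal G$. The Rademacher complexity of this pair is
\[
\Rad_m=\max_{g_1,\dots,g_m\in\mathcal G}\E\Big\|\frac1m\sum_{i=1}^m\sigma_ig_i\Big\|_\Theta,
\]
where the $\sigma_i$ are independent uniform signs. Call a loss \emph{admissible} if it takes values in $[-1,1]$ and is convex and differentiable in $\theta$, with gradients in $\mathcal G$.

\begin{proposition}[Value of a Predictor with Error Rate $p$]
\label{prop:geometry}
Let $\cP=\{P:P(Y\ne F(X))\le p\}$ with $1/n\le p\le1$, and put
\[
\rho=p\,\Rad_{\lceil pn\rceil}+\Rad_{n+N}.
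\]
Every admissible loss satisfies $\cR(8Sn,8SN)\le16S^2\rho+(S+1)\delta$. There are a predictor and an admissible loss, on a data space of size $O(n+N)$, for which $\cR(n,N)\ge(\rho/8-\delta)/S$.
\end{proposition}

In Euclidean geometry $\rho$ is of order $\sqrt{p/n}+1/\sqrt{n+N}$, the PPI error for a scalar mean. The proposition extends this rate to all geometries. It needs no uniformly convex regularizer, on which the guarantees of mirror descent depend \citep{srebro}.

\subsection{Limits of the Characterization}

\begin{proposition}
\label{prop:limits}
The following hold with a single source.
\begin{enumerate}[label=(\alph*), itemsep=2pt, topsep=2pt]
\item For all integers $k\ge2$ and $b\ge1$, there is a problem satisfying Assumption~\ref{as:main}, with $|\cZ|=3^b$ and $|\Theta|=2^b$, such that $\cC(k^3)\le7/k$, while $\cR(m)>0.15$ whenever $k^m\le b$.
\item For every even $n$, there is a problem with $|\Theta|=2$ and a nonconvex model such that $\cC(2n)\ge(32n)^{-1/2}$, while $\cR(n)\le e^{-n/256}$.
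\end{enumerate}
\end{proposition}

Suppose an integer $K$ satisfies $\cR(Kn)\le K\cC(n)+0.05$ for all $n$ and all problems of the size in (a). Taking $k=70K$ and $n=k^3$ forces $\log b<Kk^3\log k$, so $K\ge(\log b)^{1/4-o(1)}$. A power of $\log\log|\cZ|$ is therefore unavoidable in \eqref{eq:upper}. Part (b) shows that \eqref{eq:lower} fails without convexity of the model.

\section{Conclusion}
\label{sec:conclusion}

Over a convex model, the error bars of prediction-powered mean estimators determine the minimax excess risk of every bounded loss, up to logarithmic factors. This gives a precise sense in which variance reduction for estimation carries over to optimization. For convex risks one gradient is enough, and for general losses designs can be compared through their Fisher information.

The results have three limitations. (i) Algorithm~\ref{alg:main} searches a net of the model and is not practical. (ii) The guarantees are worst-case over a convex model, so they do not exploit assumptions such as realizability that are not preserved by mixing. (iii) We have not determined the optimal powers of the logarithms.

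Open directions include efficient learners for structured losses, and a modulus for designs in which each label query depends on the earlier answers.

\begin{thebibliography}{99}
\small
\bibitem[Ahlswede and G\'acs(1976)]{ahlswede} R.~Ahlswede and P.~G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Annals of Probability}, 4, 1976.
\bibitem[Anantharam et~al.(2013)]{anantharam} V.~Anantharam, A.~Gohari, S.~Kamath, and C.~Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.
\bibitem[Angelopoulos et~al.(2023a)]{ppi} A.~N. Angelopoulos, S.~Bates, C.~Fannjiang, M.~I. Jordan, and T.~Zrnic. Prediction-powered inference. \emph{Science}, 382, 2023.
\bibitem[Angelopoulos et~al.(2023b)]{ppipp} A.~N. Angelopoulos, J.~C. Duchi, and T.~Zrnic. PPI++: Efficient prediction-powered inference. arXiv:2311.01453, 2023.
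\bibitem[Ao et~al.(2026)]{ao2026} R.~Ao, H.~Chen, H.~Liu, D.~Simchi-Levi, and W.~W. Sun. PPI-SVRG: Unifying prediction-powered inference and variance reduction for semi-supervised optimization. arXiv:2601.21470, 2026.
\bibitem[Ben-David et~al.(2019)]{bendavid} S.~Ben-David, P.~Hrube\v{s}, S.~Moran, A.~Shpilka, and A.~Yehudayoff. Learnability can be undecidable. \emph{Nature Machine Intelligence}, 1, 2019.
\bibitem[Benedek and Itai(1991)]{benedek} G.~M. Benedek and A.~Itai. Learnability with respect to fixed distributions. \emph{Theoretical Computer Science}, 86, 1991.
\bibitem[Carlen and Cordero-Erausquin(2009)]{carlen} E.~A. Carlen and D.~Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geometric and Functional Analysis}, 19, 2009.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
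\bibitem[Chen et~al.(2024)]{chen} F.~Chen, D.~J. Foster, Y.~Han, J.~Qian, A.~Rakhlin, and Y.~Xu. Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. In \emph{NeurIPS}, 2024.
\bibitem[Donoho and Liu(1991)]{donoho} D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, II. \emph{Annals of Statistics}, 19, 1991.
\bibitem[Dughmi and Pour(2026)]{dughmi} S.~Dughmi and A.~F. Pour. Relatively smart II: Tractable or semi-supervised instance-optimal learning. arXiv:2609.10886, 2026.
\bibitem[Eldan(2020)]{eldan} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probability Theory and Related Fields}, 176, 2020.
\bibitem[Elder(2016)]{elder} S.~Elder. Bayesian adaptive data analysis guarantees from subgaussianity. arXiv:1611.00065, 2016.
\bibitem[Foster et~al.(2022)]{foster} D.~J. Foster, A.~Rakhlin, A.~Sekhari, and K.~Sridharan. On the complexity of adversarial decision making. In \emph{NeurIPS}, 2022.
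\bibitem[Freund and Schapire(1999)]{freund} Y.~Freund and R.~E. Schapire. Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior}, 29, 1999.
\bibitem[Hafez-Kolahi et~al.(2023)]{hafez} H.~Hafez-Kolahi, B.~Moniri, and S.~Kasaei. Information-theoretic analysis of minimax excess risk. \emph{IEEE Transactions on Information Theory}, 69, 2023.
\bibitem[Johnson and Zhang(2013)]{svrg} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NeurIPS}, 2013.
\bibitem[Juditsky and Nemirovski(2009)]{juditsky} A.~Juditsky and A.~Nemirovski. Nonparametric estimation by convex programming. \emph{Annals of Statistics}, 37, 2009.
\bibitem[Lee and Kim(2026)]{leekim} S.~Y. Lee and J.~K. Kim. Statistical optimality of prediction-powered inference. arXiv:2606.08730, 2026.
\bibitem[Montanari(2008)]{montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19, 2008.
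\bibitem[Mossel et~al.(2022)]{mossel} E.~Mossel, J.~Niles-Weed, N.~Sun, and I.~Zadik. A second moment proof of the spread lemma. arXiv:2209.11347, 2022.
\bibitem[Raghavendra and Tan(2012)]{raghavendra} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.
\bibitem[Sfyraki and Wang(2026)]{sfyraki} M.-E. Sfyraki and J.-K. Wang. Training with ML-labeled data via stochastic first- and zeroth-order optimization. arXiv:2610.26790, 2026.
\bibitem[Shalev-Shwartz et~al.(2010)]{ssss} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{Journal of Machine Learning Research}, 11, 2010.
\bibitem[Shoham et~al.(2025)]{shoham} N.~Shoham, R.~Dorfman, S.~Shaer, K.~Y. Levy, and Y.~Romano. Prediction-powered semi-supervised learning with online power tuning. In \emph{NeurIPS}, 2025.
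\bibitem[Sion(1958)]{sion} M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8, 1958.
\bibitem[Srebro et~al.(2011)]{srebro} N.~Srebro, K.~Sridharan, and A.~Tewari. On the universality of online mirror descent. In \emph{NeurIPS}, 2011.
\bibitem[Su et~al.(2026)]{su} J.~Su, Y.~Zhou, and J.~Huang. Prediction-powered regression via calibration: Beyond the supervised minimax benchmark. arXiv:2611.30976, 2026.
\bibitem[Witsenhausen and Wyner(1975)]{witsenhausen} H.~S. Witsenhausen and A.~D. Wyner. A conditional entropy bound for a pair of discrete random variables. \emph{IEEE Transactions on Information Theory}, 21, 1975.
\bibitem[Xu and Raginsky(2022)]{xu} A.~Xu and M.~Raginsky. Minimum excess risk in Bayesian learning. \emph{IEEE Transactions on Information Theory}, 68, 2022.
\bibitem[Yang and Barron(1999)]{yang} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27, 1999.
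\end{thebibliography}

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main} (Characterization)}
\label{app:main}

\textbf{1. Notation and Preliminaries.}
Write $\cD=\cD_{\bn}$ and $B=B(\bn)$, and let $H$ denote Shannon entropy. All named random variables below take finitely many values. Since $\cP$ is convex, every conditional expectation of a $\cP$-valued variable lies in $\cP$. We use three facts.

\begin{enumerate}[label=(F\arabic*), itemsep=2pt]
\item The function $L^\star$ is concave, as a minimum of linear functions. Since $|\ell|\le1$ and $T_1$ is the identity, Pinsker's inequality gives
\[
|L^\star(A)-L^\star(C)|\le\|A-C\|_1\le\sqrt{2\cD(A\|C)}.
\]
\item Let $P$ be random and let $U$ be observed. Then $\E[L_P(\theta)\mid U]=L_{\E[P\mid U]}(\theta)$. So the least expected excess risk of a rule based on $U$ is $\E L^\star(\E[P\mid U])-\E L^\star(P)$, and $\theta_{\E[P\mid U]}$ attains it.
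\item Let $P\sim\pi$, where $\pi$ is $r\bn$-concentrated. Every $W$ jointly distributed with $P$ satisfies
\[
r\,\E\,\cD(\E[P\mid W]\,\|\,\bar\pi)\le I(W;P).
\]
To see this, apply \eqref{eq:conc} to the conditional laws of $P$ given $W$ and average.
\end{enumerate}

\medskip\noindent
\textbf{2. Splitting a Prior into Concentrated Pieces.}

\begin{lemma}
\label{lem:split}
Let $V$ take finitely many values in $\cP$. There is a finite-valued variable $W$, jointly distributed with $V$, such that every conditional law of $V$ given $W$ is $\bn$-concentrated and
\[
I(W;V)\le\E\,\cD(V\|\E V).
\]
\end{lemma}

\begin{proof}
Let $\pi$ be the law of $V$. On the simplex of priors $\nu\ll\pi$, define the continuous function
\[
\varphi(\nu)=H(\nu)-\sum_jn_jH(T_j\bar\nu).
\]
For any finite mixture $\nu=\sum_wp_w\nu_w$ with positive weights, we have $H(\nu)-\sum_wp_wH(\nu_w)=\sum_wp_w\KL(\nu_w\|\nu)$. Applying this identity to $\nu$ and to each $T_j\bar\nu$ gives
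\begin{equation}
\label{eq:split}
\sum_wp_w\varphi(\nu_w)-\varphi(\nu)=\sum_wp_w\big[\cD(\bar\nu_w\|\bar\nu)-\KL(\nu_w\|\nu)\big].
\end{equation}
Choose a finite mixture $\pi=\sum_wp_w\pi_w$ that maximizes $\sum_wp_w\varphi(\pi_w)$. It exists because the convex hull of the graph of $\varphi$ is compact. Let $W$ be the index of the mixture component.

The maximum is at least $\varphi(\pi)$. By \eqref{eq:split} and the convexity of $\cD$,
\[
I(W;V)=\sum_wp_w\KL(\pi_w\|\pi)\le\sum_wp_w\cD(\bar\pi_w\|\bar\pi)\le\E\,\cD(V\|\bar\pi).
\]

Suppose some $\pi_w$ is not concentrated. Then some $\nu\ll\pi_w$ has $c:=\cD(\bar\nu\|\bar\pi_w)-\KL(\nu\|\pi_w)>0$. For small $t>0$ we can write $\pi_w=t\nu+(1-t)\nu_t$ with a prior $\nu_t\ll\pi_w$. Since $\nu_t-\pi_w=O(t)$, we have $\KL(\nu_t\|\pi_w)=O(t^2)$. By \eqref{eq:split}, refining the mixture in this way raises the objective by at least $p_w(ct-O(t^2))$. This is positive for small $t$, which contradicts maximality.
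\end{proof}

\noindent
\textbf{3. The Epochs of the Upper Bound.}
Fix a prior $\pi$ and draw $P\sim\pi$. Split the data of the design $JrS\,\bn$ into $S$ batches, each with $m_j=Jrn_j$ observations from source $j$.

We construct variables $U_s$ and $W_s$ for $s=0,\dots,S$. The variable $U_s$ is a fixed subset of the observations in batches $1,\dots,s$, and it contains $U_{s-1}$. The variable $W_s$ is a function of $P$, the batches before $s$, and independent auxiliary randomness. It is used only in the analysis. Define the snapshot, the target and the potential by
\[
Q_s=\E[P\mid U_s],\qquad V_s=\E[P\mid U_s,W_s],\qquad\Delta_s=\E\,\cD(V_s\|Q_s).
\]
Start with $U_0$ empty and $W_0=P$, so that $V_0=P$ and $\Delta_0=\E\cD(P\|\bar\pi)$. We will ensure that
\begin{equation}
\label{eq:epoch}
\E L^\star(V_s)\le\E L^\star(V_{s-1})+\cC(\bn),\qquad\Delta_s\le\Delta_{s-1}/r.
\end{equation}

\emph{Choice of $W_s$.}
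Given $U_{s-1}$, the variable $V_{s-1}$ has mean $Q_{s-1}$. Apply Lemma~\ref{lem:split} to its conditional law, separately for each value of $U_{s-1}$. Draw $W_s$ from the resulting kernel given $(U_{s-1},V_{s-1})$, with fresh randomness. Then the law of $V_{s-1}$ given $(U_{s-1},W_s)$ is $\bn$-concentrated, and
\begin{equation}
\label{eq:info}
I(W_s;V_{s-1}\mid U_{s-1})\le\Delta_{s-1}.
\end{equation}
Given $(U_{s-1},W_{s-1})$, the variable $W_s$ is independent of $P$. Hence $\E[P\mid U_{s-1},W_{s-1},W_s]=V_{s-1}$, and the tower property gives
\[
M_s:=\E[P\mid U_{s-1},W_s]=\E[V_{s-1}\mid U_{s-1},W_s].
\]
Apply the definition of the modulus conditionally on $(U_{s-1},W_s)$ and average. This yields
\[
\E L^\star(M_s)\le\E L^\star(V_{s-1})+\cC(\bn).
\]
For any choice of $U_s\supseteq U_{s-1}$ we have $\E[V_s\mid U_{s-1},W_s]=M_s$. Concavity gives $\E L^\star(V_s)\le\E L^\star(M_s)$, which proves the first inequality in \eqref{eq:epoch}.

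\emph{Choice of $U_s$.}
For $\bi=(i_1,\dots,i_J)$ with $0\le i_j\le m_j$, let $O^{\bi}$ consist of the first $i_j$ observations from each source $j$ in batch $s$. Put
\[
h(\bi)=I(W_s;O^{\bi}\mid U_{s-1}).
\]
Given $(U_{s-1},V_{s-1})$, the variable $W_s$ is independent of batch $s$. Data processing and \eqref{eq:info} therefore give $0\le h(\bi)\le\Delta_{s-1}$.

Suppose $i_j<m_j$ for all $j$, and consider the choice $U_s=(U_{s-1},O^{\bi})$. Let $O$ be the next observation from source $j$ in batch $s$. Given $(P,U_s,W_s)$, it has law $T_jP$. So it has law $T_jV_s$ given $(U_s,W_s)$, and law $T_jQ_s$ given $U_s$. With $e_j$ the $j$th unit vector, the chain rule gives
\[
h(\bi+e_j)-h(\bi)=I(W_s;O\mid U_s)=\E\KL(T_jV_s\|T_jQ_s).
\]
This choice of $U_s$ therefore has $\Delta_s=\sum_jn_j[h(\bi+e_j)-h(\bi)]$.

Average over $\bi\in\prod_j\{0,\dots,m_j-1\}$. The $j$th difference telescopes in $i_j$, so its average is at most $\Delta_{s-1}/m_j$. Hence some deterministic $\bi$ satisfies
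\[
\Delta_s\le\sum_{j=1}^J\frac{n_j}{m_j}\Delta_{s-1}=\frac{\Delta_{s-1}}r.
\]
We fix this $\bi$, which completes the proof of \eqref{eq:epoch}.

\medskip\noindent
\textbf{4. Summing over Epochs.}
If $B$ equals the second term in \eqref{eq:B}, then $\Delta_0\le B$ and $\Delta_1\le B/r$.

Otherwise $B=\log|\Theta|$, and in the first epoch we take $W_1=\theta_P$ instead. Then
\[
\E L^\star(M_1)\le\E L_{M_1}(W_1)=\E L_P(W_1)=\E L^\star(P),
\]
so the first inequality in \eqref{eq:epoch} still holds. Also $h\le H(W_1)\le B$, so the same averaging gives $\Delta_1\le B/r$.

In both cases $\Delta_S\le Br^{-S}$. By (F1), Jensen's inequality and \eqref{eq:epoch},
\[
\E L^\star(Q_S)\le\E L^\star(V_S)+\sqrt{2\Delta_S}\le\E L^\star(P)+\beta,\qquad\beta:=S\,\cC(\bn)+\sqrt{2Br^{-S}}.
\]
By (F2), the rule $\theta_{Q_S}$ has average excess risk at most $\beta$. The learner $\mathcal A_\pi$ is optimal for $\pi$ among all rules based on the data, so
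\begin{equation}
\label{eq:bayes}
\E_{P\sim\pi}\risk(\mathcal A_\pi,P)\le\beta\qquad\text{for every prior }\pi.
\end{equation}

\noindent
\textbf{5. From Priors to the Worst Case.}
Exponential weights over $M$ experts, with step size $\eta$ and gains in $[0,2]$, has average regret at most $(\log M)/(\eta K)+\eta/2$ after $K$ rounds \citep[Theorem~2.2]{cbl}. For the parameters of Algorithm~\ref{alg:main} this is at most $\zeta/2$. Together with \eqref{eq:bayes}, it gives
\[
\max_{P\in\cP_0}\frac1K\sum_{k=1}^K\risk(\mathcal A_{\pi_k},P)\le\beta+\zeta/2.
\]
It remains to pass from $\cP_0$ to $\cP$. The excess risk of a fixed $\theta$ lies in $[0,2]$ and is $2$-Lipschitz in $P$ for the $\ell_1$ norm. The laws of the $m$ observations under $P$ and $P'$ are within total variation distance $m\|P-P'\|_1/2$. Hence the risk of any learner is $(m+2)$-Lipschitz in $P$, and the net costs at most $\zeta/2$.

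Algorithm~\ref{alg:main} thus has risk at most $\beta+\zeta$ on all of $\cP$. Letting $\zeta\to0$ proves \eqref{eq:upper}.

\medskip\noindent
\textbf{6. The Lower Bound.}
Let $\pi$ be $r\bn$-concentrated with mean $Q$, and draw $P\sim\pi$. If $B$ equals the second term in \eqref{eq:B}, put $P_0=P$. Otherwise put $P_0=\E[P\mid\theta_P]$. In both cases
\begin{equation}
\label{eq:start}
\E[P\mid P_0]=P_0,\qquad\E L^\star(P_0)\le\E L^\star(P),\qquad\E\,\cD(P_0\|Q)\le B.
\end{equation}
In the second case, the middle claim was shown in Step 4, and the last follows from (F3) with $W=\theta_P$.

For $s=1,\dots,S$, draw a data set $G_s$ from the design $\bn$ under the distribution $P_{s-1}$. Given $P_{s-1}$, it is independent of all earlier variables. Set
\[
P_s=\E[P_{s-1}\mid G_s].
\]
The law of $P_{s-1}$ is a prior on $\cP$, and a Bayes risk never exceeds the minimax risk. By (F2),
\begin{equation}
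\label{eq:step}
\E L^\star(P_s)-\E L^\star(P_{s-1})\le\cR(\bn).
\end{equation}

We claim that $\E[P\mid G_s]=P_s$. Assume inductively that $\E[P\mid P_{s-1}]=P_{s-1}$. Since $P\to P_{s-1}\to G_s$ is a Markov chain, $\E[P\mid P_{s-1},G_s]=P_{s-1}$. Conditioning on $G_s$ proves the claim. As $P_s$ is a function of $G_s$, it also gives $\E[P\mid P_s]=P_s$, which continues the induction.

Now apply (F3) and then data processing:
\[
r\,\E\,\cD(P_s\|Q)\le I(G_s;P)\le I(G_s;P_{s-1})\le\E\,\cD(P_{s-1}\|Q).
\]
The last step bounds the mutual information by the average divergence to a fixed law, namely the law of the data under $Q$. With \eqref{eq:start}, this gives $\E\cD(P_S\|Q)\le Br^{-S}$. Finally, \eqref{eq:start}, (F1) and \eqref{eq:step} yield
\begin{align*}
\gap(\pi)&\le\big[L^\star(Q)-\E L^\star(P_S)\big]+\sum_{s=1}^S\big[\E L^\star(P_s)-\E L^\star(P_{s-1})\big]\\
&\le\sqrt{2Br^{-S}}+S\,\cR(\bn).
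\end{align*}
Taking the supremum over $\pi$ proves \eqref{eq:lower}. \qed

\section{Proofs of Lemma~\ref{lem:bars} and Proposition~\ref{prop:dual}}
\label{app:dual}

\begin{proof}[Proof of Lemma~\ref{lem:bars}]
The Donsker--Varadhan formula, applied to each source, gives
\[
\cD_{\bn}(A\|Q)=\sup_t\{\E_At-\log\E_Qe^t\},
\]
where $t$ ranges over additive statistics. The mean $\E_Pt$ is linear in $P$. So \eqref{eq:conc} holds if and only if every $t$ satisfies
\[
\sup_{\nu\ll\pi}\big\{\E_{P\sim\nu}\E_Pt-\KL(\nu\|\pi)\big\}\le\log\E_Qe^t.
\]
By the Gibbs variational principle, the left side equals $\log\E_\pi\exp(\E_Pt)$. This is \eqref{eq:mgf}.

For \eqref{eq:var}, take $t=s\,\hat t_{f,g}$, so that $\E_Pt=s\,Pf$. The two sides of \eqref{eq:mgf} agree to first order at $s=0$. Comparing second-order terms gives $\var_\pi(Pf)\le\var_Q(\hat t_{f,g})$. For $g=\E_Q[f\mid X]$, the two sums in $\hat t_{f,g}$ are uncorrelated, and their variances are the two terms of $v_Q(f)$.
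\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Fix $Q$ and put $e(P)=L_P(\theta_Q)-L^\star(P)$. The Borel probability measures $\mu$ on $\cP$ form a weakly compact convex set, and $\Psi_Q$ is a convex cone of continuous functions. The map $(\mu,\psi)\mapsto\E_\mu[e-\psi]$ is affine and continuous in each argument. The minimax theorem of \citet{sion} gives
\[
\inf_{\psi\in\Psi_Q}\max_{P\in\cP}\{e(P)-\psi(P)\}
=\sup\big\{\E_\mu e:\ \mu\text{ satisfies \eqref{eq:mgf} for every }t\big\}.
\]
Any such $\mu$ has mean $Q$, by comparing first-order terms in \eqref{eq:mgf} for statistics of the first source.

Partition $\cP$ into finitely many Borel cells of small diameter, and replace $P\sim\mu$ by its conditional mean in its cell. By Jensen's inequality the resulting prior still satisfies \eqref{eq:mgf}. Since $e$ is Lipschitz, $\E e$ changes arbitrarily little. By Lemma~\ref{lem:bars}, the supremum above therefore equals the supremum of $\gap(\pi)$ over concentrated priors with mean $Q$. Now take the supremum over $Q$.
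\end{proof}

\section{Proofs of the Corollaries}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:variance}]
Let $\pi$ be $(n,N)$-concentrated with mean $Q$, and put $\xi=\nabla L_P(\theta_Q)-\nabla L_Q(\theta_Q)$. Applying \eqref{eq:var} to each coordinate gives $\E_\pi\|\xi\|^2\le v_\star$. Optimality of $\theta_Q$ gives $\langle\nabla L_Q(\theta_Q),\theta_Q-\theta_P\rangle\le0$. By strong convexity,
\[
L_P(\theta_Q)-L_P(\theta_P)\le\langle\xi,\theta_Q-\theta_P\rangle-\frac\gamma2\|\theta_Q-\theta_P\|^2\le\min\Big\{D\|\xi\|,\frac{\|\xi\|^2}{2\gamma}\Big\}.
\]
Hence $\cC(n,N)\le\min\{D\sqrt{v_\star},v_\star/(2\gamma)\}$. Apply \eqref{eq:upper} with $J=r=2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:estimation}]
Let $\pi$ be $2\bn$-concentrated with mean $Q$. Define the linear loss
\[
\tilde\ell_u(z)=\langle\nabla\ell_{\theta_Q}(z),u-\theta_Q\rangle,\qquad u\in\Theta,
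\]
and mark its associated quantities with a tilde. It satisfies Assumption~\ref{as:main} with the same $B$. Optimality of $\theta_Q$ gives $\tilde L^\star(Q)=0$, and convexity gives $L_P(\theta_Q)-L^\star(P)\le-\tilde L^\star(P)$. Hence, by \eqref{eq:lower},
\[
\gap(\pi)\le\tilde\cC(2\bn)\le S\,\tilde\cR(\bn)+\delta.
\]
Given an estimate $\hat v$ of $\nabla L_P(\theta_Q)$, a minimizer of $\langle\hat v,u\rangle$ over $\Theta$ has linear excess risk at most $\|\hat v-\nabla L_P(\theta_Q)\|_\Theta$. So $\tilde\cR(\bn)\le\mathcal E(\bn)$, and therefore $\cC(2\bn)\le S\mathcal E(\bn)+\delta$. Apply \eqref{eq:upper} to the design $2\bn$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fisher}]
Let $A,C\in\cP$ with $A\ll C$. The function $t\mapsto\cD_{\bn}(P_t\|C)$ is continuous on $[0,1]$. Its value and derivative vanish at $0$, and its second derivative is $\mathcal I_{\bn}(A,C,t)$. Thus
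\[
\cD_{\bn}(A\|C)=\int_0^1(1-t)\,\mathcal I_{\bn}(A,C,t)\,dt\ge\cD_{\bn'}(A\|C).
\]
Only such pairs occur in \eqref{eq:conc} and \eqref{eq:B}. So every $2\bn$-concentrated prior is $2\bn'$-concentrated, and $B(\bn')\le B(\bn)$. Theorem~\ref{thm:main} gives
\[
\cR(4JS\,\bn)\le S\,\cC(2\bn)+\delta\le S\,\cC(2\bn')+\delta\le S^2\cR(\bn')+(S+1)\delta.\qedhere
\]
\end{proof}

\section{Proofs for the Examples}
\label{app:examples}

\subsection{Proof of Proposition~\ref{prop:geometry}}

Put $k=\lceil pn\rceil\le2pn$. The sequence $m\Rad_m$ is nondecreasing by Jensen's inequality and subadditive by the triangle inequality. We set it to zero at $m=0$.

\paragraph{Upper bound.}
Estimate $\nabla L_P(\theta)$ by $\hat t_{f,g}$ with $f=\nabla\ell_\theta$ and $g(x)=\nabla\ell_\theta(x,F(x))$. By symmetrization, the average of $g$ deviates from its mean by at most $2\Rad_{n+N}$ in expectation.

Let $M$ count the labeled points with $Y\ne F(X)$, so that $\E M\le k$. At these points $f-g$ is a difference of two elements of $\mathcal G$, and elsewhere it vanishes. By symmetrization, the average of $f-g$ has expected deviation at most $4\E[M\Rad_M]/n$. Also
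\[
M\Rad_M\le\lceil M/k\rceil k\Rad_k\le(M+k)\Rad_k,
\]
so this deviation is at most $8k\Rad_k/n\le16p\Rad_k$. Thus $\mathcal E(n,N)\le16\rho$, and Corollary~\ref{cor:estimation} applies.

\paragraph{Lower bound.}
Take $\mathcal Y=\{-1,0,1\}$ and $F\equiv0$, and fix $\theta_0\in\Theta$. The space $\mathcal X$ has two disjoint parts, and we place one prior on each. Each prior is indexed by a uniform $\sigma\in\{\pm1\}^m$ and uses vectors $g_1,\dots,g_m$ that attain $\Rad_m$. For any law $\nu$ of $\sigma$ with marginals $\nu_i$, subadditivity of entropy gives $\sum_i\KL(\nu_i\|\pi_i)\le\KL(\nu\|\pi)$.

On the first part, let $m=2k$ and let $X$ be uniform on $\{1,\dots,m\}$. Let $Y=\sigma_X$ with probability $p$ and $Y=0$ otherwise. The loss is $\ell_\theta(i,y)=y\langle g_i,\theta-\theta_0\rangle$. Then
\[
\cD_{(2n,2N)}(\bar\nu\|\bar\pi)=\frac{2np}m\sum_i\KL(\nu_i\|\pi_i)\le\KL(\nu\|\pi),
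\]
so the prior is $(2n,2N)$-concentrated. Since $L_{\bar\pi}\equiv0$ and $\sigma$ is symmetric, its gap is $p\Rad_m/2$.

On the second part, let $m=2(n+N)$, $Y=0$ and $X=(i,\sigma_i)$ with $i$ uniform. The loss at $X=(i,s)$ is $s\langle g_i,\theta-\theta_0\rangle$. The same calculation, with coefficient $2(n+N)/m=1$, shows that this prior is $(2n,2N)$-concentrated. Its gap is $\Rad_m/2$.

Since $\Rad_{2m}\ge\Rad_m/2$, we obtain $\cC(2n,2N)\ge\frac14\max\{p\Rad_k,\Rad_{n+N}\}\ge\rho/8$. Now apply \eqref{eq:lower}. \qed

\subsection{Proof of Proposition~\ref{prop:limits}}

\paragraph{Part (a).}
Draw a string $w\in\{0,1\}^b$ from an arbitrary law $\mu$. Erase each coordinate independently with probability $1/k$ to get $Z\in\{0,1,*\}^b$. The laws of $Z$ form a closed convex model. Let $\Theta=\{0,1\}^b$, and let $\ell_\theta(Z)$ indicate that $Z$ differs from $\theta$ in some unerased coordinate. Then
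\begin{equation}
\label{eq:mode}
\mu(\theta)\le1-L_P(\theta)\le\mu(\theta)+1/k.
\end{equation}

For the risk, let $\mu$ be a point mass at a uniformly random $w$. If $k^m\le b$, then with probability at least $1-e^{-1}$ some coordinate is erased in all $m$ samples. The learner then misses $w$ with probability at least $1/2$, and a miss costs at least $1-1/k\ge1/2$. So $\cR(m)\ge(1-e^{-1})/4>0.15$.

For the modulus, take a $k^3$-concentrated prior with mean $Q$. Choose a law $\mu$ for each $P$ in its support, and let $\bar\mu=\E\mu$. Order the strings lexicographically. The $j/k$-quantiles of $\bar\mu$, for $j=1,\dots,k$, cut $\{0,1\}^b$ into at most $2k+1$ intervals. Each is either a single string or has $\bar\mu$-mass at most $1/k$.

To compare $w$ with a fixed string, use the first unerased coordinate of $Z$ where the two differ, and declare equality if there is none. This is correct with probability at least $1-1/k$. Comparing with both endpoints of an interval $I$ gives an indicator $f_I(Z)$ with $|Pf_I-\mu(I)|\le2/k$ and $|Qf_I-\bar\mu(I)|\le2/k$. Therefore
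\[
\max_w\mu(w)\le\max_I\mu(I)\le\max_w\bar\mu(w)+\frac5k+\max_I|Pf_I-Qf_I|.
\]
Expanding \eqref{eq:mgf} to second order gives $\var(Pf_I)\le1/(4k^3)$. So the last maximum has expectation at most $\sqrt{(2k+1)/(4k^3)}\le1/k$. With \eqref{eq:mode}, the gap is at most $7/k$.

\paragraph{Part (b).}
Put $M=16n$ and $\epsilon=(32n)^{-1/2}$. A data point is $(i,s,y)\in\{1,\dots,M\}\times\{\pm1\}^2$, and the loss is $\mathbf 1\{\theta\ne y\}$ with $\theta\in\{\pm1\}$. The model consists of the distributions $P_{a,\sigma}$, for $a\in\{0,1\}$ and $\sigma\in\{\pm1\}^M$, whose density with respect to the uniform law is
\[
(1+a\sigma_is)\big(1+2\epsilon(2a-1)y\big).
\]

Let $\pi$ draw $(a,\sigma)$ uniformly. Its mean is the uniform law and its gap is $\epsilon$. Any $\nu\ll\pi$ lifts to a law of $(a,\sigma)$ with the same divergence. Under $\pi$, both $2a-1$ and the vector $a\sigma$ are centered and $1$-subgaussian. By the Donsker--Varadhan formula, their means under $\nu$ have squared norm at most $2\KL(\nu\|\pi)$. Hence
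\begin{align*}
\KL(\bar\nu\|\bar\pi)\le\chi^2(\bar\nu\|\bar\pi)
&=\frac{1+4\epsilon^2}M\|\E_\nu[a\sigma]\|^2+4\epsilon^2\big(\E_\nu[2a-1]\big)^2\\
&\le\Big(\frac4M+8\epsilon^2\Big)\KL(\nu\|\pi)=\frac{\KL(\nu\|\pi)}{2n}.
\end{align*}
So $\cC(2n)\ge\epsilon$.

Now let the learner guess $a=0$ exactly when the sample contains two points with the same $i$ and opposite $s$, and output the optimal $\theta$ for its guess. It never errs when $a=1$. When $a=0$, condition on the indices in the first half of the sample. If fewer than $n/4$ are distinct, more than $n/4$ are repeats, and their signs all agree with the earlier ones with probability at most $2^{-n/4}$. Otherwise each point of the second half creates an opposite pair with probability at least $(n/4)/(2M)=1/128$. In both cases the learner errs with probability at most $e^{-n/256}$. \qed

\end{document}
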